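# MEMORIZATION FROM ONE LOSS CURVE: A TWO-SIDED LAW FOR ARBITRARY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Memorization is defined by a counterfactual: what would the model predict on an example if that example were removed? Statistics of the training run, such as Cumulative Sample Loss (CSL), track it well in experiments. Existing guarantees, however, are one-sided or assume convexity, stability or mixing. We prove a two-sided law for Langevin training of any network with bounded losses. It concerns the drop in an example's confidence when the example is deleted at a checkpoint and training continues for a time of mean $\tau$. A scalar filter of the example's own loss curve, evaluated at two time scales, brackets this drop from below and above with leading constant one. The bracket holds with high probability over one run, for all $n$ examples at once. At fixed temperature and loss bound, a run of length $O(n\tau)$ suffices, whatever the dimension, smoothness or mixing time. Both ends of the bracket are attained, and the factor $n$ is necessary. When the bracket is narrow, the same run predicts the effect of the deletion on any bounded output. For retraining from scratch, we give an estimator whose bias is controlled by its variance across seeds. We also split a form of CSL into memorization and persistent misfit, which identifies when it is a faithful proxy.

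## 1 INTRODUCTION

Neural networks fit some training examples by generalizing from the rest, and others by memorizing them. Feldman (2020) separates the two cases by removing an example and retraining. Estimating this score took Feldman & Zhang (2020) thousands of trained models.

*Memorization and the Orders of Loss* (Anonymous, n.d.) proposes a nearly free substitute, CSL, which sums the loss of an example over one run. Its experiments show close agreement with the retraining scores. Its theorems are one-sided inequalities with additive constants, so the underlying question stays open. A loss curve records only a run that contains the example. Can it determine what happens without the example, in a nonconvex model?

For an exact Bayesian posterior the answer is classical: the leave-one-out probability is the harmonic mean of the in-sample probability (Gelfand et al., 1992). Reaching that posterior can take time exponential in the size of the dataset.

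We show that it need not be reached. We define a statistic of the loss curve, the Cumulative Sample Fluctuation (CSF), and prove for Langevin training of an arbitrary network that

$$\mathrm{CSF}_i(\tau)-9\varepsilon\ \le\ \mathrm{mem}_i(\tau)\ \le\ \mathrm{CSF}_i(K\tau)+9\varepsilon .$$

Here $\mathrm{mem}_i(\tau)$ is the confidence that example $i$ loses when it is deleted and training continues for a time of mean $\tau$. The constant $K$ depends only on the temperature and the loss bound. For a run of length $T$ and fixed $K$, the error is $\varepsilon=O(\sqrt{n\tau/T})$. Our contributions are:

- We prove this bracket for a single run, with no convexity, stability or mixing assumption (Theorem 4.1).
- We turn its observed width into an error certificate for any prediction after the deletion (Theorem 4.2), and we identify what CSL measures (Corollary 4.3).
- We connect loss curves to retraining from scratch, through a bias bound for Feldman's score (Theorem 4.4) and a lower bound on membership leakage (Corollary 4.5).
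- We show that the two time scales and the dependence on $n$ are necessary (Section 5).

## 2 NOTATION AND BACKGROUND

**Notation.** The dataset $S$ has $n$ examples, and $S^{\setminus i}$ omits the $i$th. The weights are $w\in\mathbb R^d$, and $\ell_i(w)$ is the loss of example $i$. For a run $(w_t)$ of length $T$, write $\langle f\rangle=\frac1T\int_0^Tf(w_t)\,dt$, and likewise for functions of time. Thus $\mathrm{CSL}_i=T\langle\ell_i\rangle$.

**$L$-Bounded Loss.** Each $\ell_i$ is locally Lipschitz and takes values in $[0,L]$. This is our only assumption on the network and the data, and no Lipschitz constant enters a bound. It holds, for instance, for a ReLU network of any depth under the log loss, if the softmax is mixed with a fixed amount of the uniform distribution.

**Langevin Training.** Fix a weight $b>0$ per example and a weight decay $\lambda>0$. Put $V=b\sum_j\ell_j$. Training is noisy gradient flow,

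$$dw_t=-\big(\nabla V(w_t)+\lambda w_t\big)dt+\sqrt2\,dB_t,\qquad w_0\sim\nu=\mathcal N(0,\lambda^{-1}I).\tag{1}$$

Training on $S^{\setminus i}$ drops the term $b\ell_i$. Set

$$K=e^{bL},\qquad p_i=e^{-b\ell_i}\in[1/K,1].$$

We call $p_i$ the *confidence*. For the log loss with $b=1$, it is the probability that a label sampled from the model is correct.

**Memorization.** Let $\mathcal D_{i,\tau}f(w)$ be the expected value of $f$ after training on $S^{\setminus i}$, from the weights $w$, for an independent exponential time of mean $\tau$. The *memorization at horizon $\tau$* is

$$\mathrm{mem}_i(\tau)=\langle p_i-\mathcal D_{i,\tau}p_i\rangle.\tag{2}$$

It measures a full deletion, averaged over the checkpoints of the observed run. As $T\to\infty$ and then $\tau\to\infty$, it tends to the leave-one-out score of the Gibbs posterior.

**Memorization from Scratch.** Let $\mathbb E^{\setminus i}$ refer to a run on $S^{\setminus i}$ started from $\nu$, and define

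$$\mathrm{mem}^{\mathrm F}_i(f)=\mathbb E\langle f\rangle-\mathbb E^{\setminus i}\langle f\rangle.\tag{3}$$

If $f$ indicates that example $i$ is classified correctly, this is Feldman's score for the algorithm that returns a uniformly random checkpoint.

## 3 RELATED WORK

Many proxies are built from training dynamics. They include forgetting events (Toneva et al., 2019), variability of confidence (Swayamdipta et al., 2020) and the spread of loss traces (Pollock et al., 2025). Ravikumar et al. (2025) bound expected memorization by expected CSL plus additive constants. For noisy training, cumulative gradient norms bound stability and generalization from above (Mou et al., 2018; Li et al., 2020). Deletion followed by further training is the experiment of Maini et al. (2022), and Bae et al. (2022) study how it differs from retraining from scratch.

Two-sided guarantees have needed more structure. Rubinstein & Hopkins (2026) assume local strong convexity. Gunn (2026) covers deep networks, assuming that the Taylor coefficients of training in the example weights decay. The harmonic-mean identity, and the related variance formula of Watanabe (2010), assume samples from the posterior. To our knowledge, Theorem 4.1 is the first two-sided guarantee for a full deletion that uses one loss curve and makes no assumption on the shape of the loss landscape.

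Several of our tools are borrowed. Rescaling time by the exponential of a potential is the device of hyperdynamics (Voter, 1997). Ordering reversible processes by their Dirichlet forms goes back to Peskun (1973). Lemma B.1 is the deviation inequality of Wu (2000). Balasubramanian et al. (2022) and Liu et al. (2024) use local stationarity in place of mixing, and Harel et al. (2025) exploit the initialization in (1). Theorem 4.4 rests on a response inequality for changes of mobility, of the kind studied by Kwon et al. (2024) and Van Vu et al. (2026).

The step specific to this paper is Lemma B.2. Deletion has a definite ordering when the measured quantity is the example's own confidence, and a localized form of that ordering survives along a run that has not mixed.

## 4 LOSS CURVES AND MEMORIZATION

### 4.1 Proposed Memorization Proxy

Consider two examples with the same average loss. The first has a flat loss curve. The second is repeatedly lost and refitted. The noise keeps offering the model weights that fail on the second example, and that example keeps pushing the model back. Deleting it should therefore change its prediction, while deleting the first should not. CSL gives them the same score.

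To separate them, track the confidence with a filter at time scale $s$:

$$s\,\frac{d}{dt}q^s_i(t)=1-\frac{q_i^s(t)}{p_i(w_t)},\qquad q_i^s(0)=0.\tag{4}$$

This is a running harmonic mean of $p_i$, with values in $[0,1]$. Define

$$\mathrm{CSF}_i(s)=\langle p_i-q_i^s\rangle .\tag{5}$$

It needs two scalars per example and only the losses that CSL already uses. By (4), $p-q=(p-q)^2/p+s\,q\dot q$. Hence

$$\mathrm{CSF}_i(s)=\Big\langle\frac{(p_i-q_i^s)^2}{p_i}\Big\rangle+\frac{s\,q_i^s(T)^2}{2T}.\tag{6}$$

So CSF measures how far the confidence departs from its own recent past.

### 4.2 Theoretical Analysis

Fix $\tau>0$ and $\delta\in(0,1)$, and put

$$\Lambda=n\ln K+\ln\frac{12n}{\delta},\qquad \varepsilon=\sqrt{\frac{K\tau\Lambda}{T}}.\tag{7}$$

Statements that involve $\varepsilon$ assume $\varepsilon\le1/9$.

#### 4.2.1 CSF Links to Memorization

**Theorem 4.1 (One loss curve brackets memorization).** *With probability at least $1-\delta$ over a single run of (1), every example $i$ satisfies*

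$$\mathrm{CSF}_i(\tau)-9\varepsilon\ \le\ \mathrm{mem}_i(\tau)\ \le\ \mathrm{CSF}_i(K\tau)+9\varepsilon.\tag{8}$$

**Sketch of Proof.** Replay the run on the clock $\int e^{b\ell_i}dt$. It becomes a reversible diffusion for the leave-one-out objective, with mobility $p_i$. True retraining has mobility $1$, and $p_i\le1\le Kp_i$. In equilibrium, greater mobility can only lower the confidence after deletion. We prove this ordering against an arbitrary localizing weight, with an error controlled by the weight's Dirichlet energy. The Feynman–Kac formula then transfers it to one path. The proof is in Appendix C.1.

**Interpreting Theory.** The loss curve gives the example's forgetting curve up to a factor $K$ on the time axis. Let

$$\Delta_i(\tau)=\mathrm{CSF}_i(K\tau)-\mathrm{CSF}_i(\tau)$$

be the width of the bracket. It is observed, so the run itself certifies the estimate wherever CSF levels off.

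The bracket also cannot be wide at many scales. The widths at $\tau_j=K^j\tau_0$, for $0\le j<J$, telescope to at most $1$. Apply (8) with $\delta/J$ in place of $\delta$, and compute $\varepsilon$ at the largest horizon. With probability at least $1-\delta$, every example then satisfies

$$\frac1J\sum_{j<J}\big|\mathrm{mem}_i(\tau_j)-\mathrm{CSF}_i(\tau_j)\big|\le\frac1J+27\varepsilon .$$

**Theorem 4.2 (One run predicts any output after a deletion).** *Fix measurable functions $f_1,\dots,f_n$ with values in $[0,1]$. With probability at least $1-\delta$, (8) holds and every $i$ satisfies*

$$\Big|\langle\mathcal D_{i,\tau}f_i\rangle-\Big\langle\frac{q_i^\tau}{p_i}f_i\Big\rangle\Big|\le\sqrt{\langle 1/p_i\rangle\big(\Delta_i(\tau)+18\varepsilon\big)}+10\sqrt K\,\varepsilon.\tag{9}$$

**Sketch of Proof.** The ordering behind Theorem 4.1 has a quadratic remainder, so a narrow bracket forces agreement in mean square. A localized symmetry relation carries this agreement from $p_i$ to $f_i$. The proof is in Appendix C.1.

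**Interpreting Theory.** Reweighting the existing checkpoints by $q_i^\tau/p_i$ simulates the deletion. The function $f_i$ may be the 0–1 accuracy on example $i$. It may also be a prediction on a test point, which gives the influence of example $i$ on that point.

#### 4.2.2 What CSL Measures

**Corollary 4.3 (Cumulative loss is memorization plus misfit).** *Let $\mathrm{Mis}_i(s)=\langle(1-q_i^s)^2/p_i\rangle$. On every run,*

$$\big\langle4\sinh^2(b\ell_i/2)\big\rangle=\mathrm{CSF}_i(s)+\mathrm{Mis}_i(s)-r,\qquad 0\le r\le\frac{3s}{2T}.\tag{10}$$

*On the event of Theorem 4.1,*

$$\big\langle4\sinh^2(b\ell_i/2)\big\rangle-\mathrm{Mis}_i(\tau)-9\varepsilon\ \le\ \mathrm{mem}_i(\tau)\ \le\ (K-1)\,b\,\frac{\mathrm{CSL}_i}{T}+10\varepsilon.\tag{11}$$

**Sketch of Proof.** Integrate (4) against $2-q$ and apply (8). The details are in Appendix C.2.

**Interpreting Theory.** A small CSL rules out memorization at horizon $\tau$ in every network. A large cumulative loss can have two sources. The misfit term is large when even the smoothed confidence stays away from $1$, as for an example that the model never fits. When that term is small, the cumulative loss in (10) is the memorization itself.

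#### 4.2.3 Retraining from Scratch

Retraining from scratch may end in a different basin, which one run need not reveal. The next result bounds this effect by a variance.

For $\theta\in[0,1]$, run (1) with $b\ell_i$ replaced by $\theta b\ell_i$. Let $\sigma\le T$ be the time at which $\int_0^\sigma p_i^{-\theta}dt=T$. For measurable $f$ with values in $[0,1]$, put

$$Z_\theta=\frac1T\int_0^\sigma f(w_t)\,p_i(w_t)^{-\theta}dt,\qquad v=\sup_{\theta\in[0,1]}\mathbb E\,\mathrm{Var}(Z_\theta\mid w_0).$$

The statistic $Z_1$ is computed from the ordinary run.

**Theorem 4.4 (Reproducibility replaces mixing).** *For every $T>0$,*

$$\big|\mathrm{mem}_i^{\mathrm F}(f)-\mathbb E[\langle f\rangle-Z_1]\big|\le\sqrt{\tfrac12\,n(\ln K)^3\,v}.\tag{12}$$

**Sketch of Proof.** After the change of clock, $\theta$ affects only the mobility. The derivative of $\mathbb EZ_\theta$ is then bounded through two quantities: the entropy dissipated, which is at most $n\ln K$, and the variance of $Z_\theta$. The proof is in Appendix C.3.

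**Interpreting Theory.** For $f=p_i$, the estimator is an arithmetic mean of the confidence minus a harmonic mean. CSL gives the geometric mean, $e^{-b\,\mathrm{CSL}_i/T}$. For fixed $K$, the estimator is asymptotically unbiased whenever $v=o(1/n)$. This condition concerns one scalar statistic, at each weight $\theta$. Different seeds may stay in different basins for the whole run.

**Corollary 4.5 (Loss curves certify membership leakage).** *Let $\rho$ and $\rho^{\setminus i}$ be the laws of a uniformly random checkpoint when training from scratch on $S$ and on $S^{\setminus i}$. Then*

$$2\,\mathrm{TV}(\rho,\rho^{\setminus i})\ \ge\ \mathbb E\,\mathrm{CSF}_i(\tau)-9\varepsilon-\delta-\tau/T.$$

This needs no variance condition. The proof is in Appendix C.4.

**Remark on Assumptions.** The results use reversibility, and we do not prove them for plain SGD. Appendix C.5 extends Theorems 4.1 and 4.2 to Metropolis training, which has no discretization error. The constant $K=e^{bL}$ is moderate near the Bayesian temperature $b=1$ and large at low temperatures. The unconditional bracket concerns deletion at a checkpoint. For Feldman's score from scratch, accuracy requires $v$ to be small.

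**Key Theory Takeaways.** (1) Loss values alone bracket memorization, without gradients or curvature. (2) The informative feature of a loss curve is its fluctuation. (3) The guarantee holds long before the run mixes, and its error can be computed from the run.

## 5 TESTING THE LIMITS OF THE THEORY

We test the bounds on explicit models with $d=b=\lambda=1$. The results are proved in Appendix D. We ran no numerical experiments.

### 5.1 Width of the Bracket

**Proposition 5.1 (Both ends are attained).** *Fix $K>1$ and $\kappa>0$, and put*

$$m(\kappa)=\frac{(1-1/K)^2}{2+2/K+1/\kappa}.$$

*There are models $A_n,B_n$ and horizons $\tau_n$ with the following properties. The two models have the same weight trajectory. Their losses agree at all but a long-run fraction $O(1/n)$ of the checkpoints. As $T\to\infty$ and then $n\to\infty$, in probability:*

- *in both models, $\mathrm{CSF}_1(\tau_n)\to m(\kappa)$ and $\mathrm{CSF}_1(K\tau_n)\to m(K\kappa)$;*
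- *$\mathrm{mem}_1(\tau_n)\to m(\kappa)$ in $A_n$, and $\mathrm{mem}_1(\tau_n)\to m(K\kappa)$ in $B_n$.*

**Takeaways.** No score that is insensitive to a vanishing fraction of the checkpoints can narrow the bracket in general. The missing information is the example's loss on top of the barriers between basins.

### 5.2 Length of the Run

**Proposition 5.2 (The dependence on $n$ is necessary).** *Take $L=2$. There are constants $c,D>0$ such that the following hold for all large $n$.*

*(a) Some model with $T=(n-1)\tau/D$ has $\mathbb E[\mathrm{CSF}_1(\tau)-\mathrm{mem}_1(\tau)]\ge c$.*

*(b) Some model has $v=O(1/n)$, while the left side of (12) is at least $c$.*

**Takeaways.** While the total loss is still falling quickly, the other examples can drive fluctuations that resemble memorization. They can sustain this for order $n$ horizons, and Theorem 4.1 shows that they cannot do so for longer.

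## 6 CONCLUSION

Under Langevin training, the loss curve of an example determines the effect of deleting it, up to a bounded and unavoidable change of time scale. This holds for any network with bounded losses, on one run, and without mixing. It supports the proposal behind CSL and gives a corrected statistic of the same cost. Whether such a bracket exists for irreversible optimizers, such as SGD with momentum, remains open.

## REFERENCES

Anonymous. Memorization and the orders of loss: A learning dynamics perspective. Manuscript under review, n.d.

J. Bae, N. Ng, A. Lo, M. Ghassemi, R. Grosse. If influence functions are the answer, then what is the question? *NeurIPS*, 2022.

K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.

V. Feldman. Does learning require memorization? *STOC*, 2020.

V. Feldman, C. Zhang. What neural networks memorize and why. *NeurIPS*, 2020.

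M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.

A. Gelfand, D. Dey, H. Chang. Model determination using predictive distributions with implementation via sampling-based methods. *Bayesian Statistics 4*, 1992.

S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

E. Kwon, H.-M. Chun, H. Park, J. S. Lee. Fluctuation-response inequalities for kinetic and entropic perturbations. arXiv:2411.18108, 2024.

J. Li, X. Luo, M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. *FOCS*, 2024.

P. Maini, S. Garg, Z. Lipton, J. Z. Kolter. Characterizing datapoints via second-split forgetting. *NeurIPS*, 2022.

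W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning. *COLT*, 2018.

P. Peskun. Optimum Monte-Carlo sampling using Markov chains. *Biometrika*, 1973.

J. Pollock, I. Shilov, E. Dodd, Y.-A. de Montjoye. Free record-level privacy risk evaluation through artifact-based methods. *USENIX Security*, 2025.

D. Ravikumar, E. Soufleri, A. Hashemi, K. Roy. Towards memorization estimation: Fast, formal and free. *ICML*, 2025.

I. Rubinstein, S. Hopkins. On the accuracy of Newton step and influence function data attributions. *ICML*, 2026.

S. Swayamdipta et al. Dataset cartography. *EMNLP*, 2020.

M. Toneva et al. An empirical study of example forgetting during deep neural network learning. *ICLR*, 2019.

T. Van Vu, V. T. Vo, R. Bao, K. Saito. Exact finite-time fluctuation-response relations for Markov processes. arXiv:2611.26267, 2026.

A. Voter. Hyperdynamics: Accelerated molecular dynamics of infrequent events. *Physical Review Letters*, 1997.

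S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *JMLR*, 2010.

L. Wu. A deviation inequality for non-reversible Markov processes. *Annales de l'IHP, Probabilités et Statistiques*, 2000.

# APPENDIX

## A ADDITIONAL BACKGROUND

Fix an example and drop the index $i$. Put

$$\pi=e^{-V}\nu,\qquad \mu=\pi/p,\qquad\mathcal E(\psi)=\int|\nabla\psi|^2d\pi .$$

Both measures have mass at most $1$, and $\nu\le K^n\pi$. They are comparable to $\nu$, so they share the Gaussian Sobolev space $H^1$, in which $C_c^\infty$ is dense. We use three standard facts (Fukushima et al., 2011).

**Reversibility.** The process (1) is the conservative diffusion associated with the form $\mathcal E$ on $L^2(\pi)$. Let $A$ be its self-adjoint generator. Training on $S^{\setminus i}$ has the form $\int|\nabla\psi|^2d\mu$ on $L^2(\mu)$.

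**Feynman–Kac Formula.** For bounded measurable $W$ and $f$,

$$e^{t(A+W)}f(w)=\mathbb E_w\big[e^{\int_0^tW(w_r)dr}f(w_t)\big].$$

**Time Change.** Let $g$ be bounded above and away from zero. Running a symmetric diffusion on the clock $\int g(w_t)dt$ keeps its Dirichlet form and multiplies its reference measure by $g$.

**Resolvents.** Consider the three mobilities $\tau p\le\tau\le K\tau p$. For each such $a$, let $\phi=R_af$ be the unique solution in $H^1$ of

$$\int(\phi-f)\chi\,d\mu+\int a\,\nabla\phi\cdot\nabla\chi\,d\mu=0\qquad\text{for all }\chi\in H^1.\tag{13}$$

For $a=\tau$ this is the resolvent equation of training on $S^{\setminus i}$. Thus $R_\tau=\mathcal D_{i,\tau}$.

For $a=sp$ with $s\in\{\tau,K\tau\}$, it reads $(\frac1{sp}-A)\phi=\frac f{sp}$. Let $C_t=\int_0^tdr/p(w_r)$. The Feynman–Kac formula gives

$$R_{sp}f(w)=\mathbb E_w\int_0^\infty f(w_r)\,e^{-C_r/s}\,\frac{dC_r}{s}.\tag{14}$$

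In all three cases, $0\le f\le1$ implies $0\le R_af\le1$. Each $w_t$ has a density, so changing a function on a null set does not affect its time average.

## B THREE LEMMAS

Put $x=\ln(12n/\delta)\ge1$, so that $\Lambda=n\ln K+x$. Call $\psi$ a *unit test function* if $\psi\in C_c^\infty$ and $\int\psi^2d\pi=1$.

### B.1 From Test Functions to One Run

**Lemma B.1.** *Let $W$ be bounded and measurable, and let $G$ be concave and strictly increasing on $[0,\infty)$. Suppose $\int W\psi^2d\pi\le G(\mathcal E(\psi))$ for all unit test functions. Then $\langle W\rangle\le G(\Lambda/T)$ with probability at least $1-e^{-x}$.*

**Proof.** Let $\gamma>0$ be the slope of a supporting line of $G$ at $\Lambda/T$. Set

$$\widetilde W=\frac\Lambda T+\frac{W-G(\Lambda/T)}{\gamma}.$$

Then $\int\widetilde W\psi^2d\pi\le\mathcal E(\psi)$ for all unit test functions, so $A+\widetilde W\le0$. By the Feynman–Kac formula and $\nu\le K^n\pi$,

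$$\mathbb E\,e^{T\langle\widetilde W\rangle}\le K^n\int e^{T(A+\widetilde W)}1\,d\pi\le K^n.$$

The event $\langle W\rangle>G(\Lambda/T)$ is the event $T\langle\widetilde W\rangle>\Lambda$. By Markov's inequality its probability is at most $K^ne^{-\Lambda}=e^{-x}$. ∎

### B.2 Localized Ordering and Symmetry

**Lemma B.2.** *Let $\psi$ be a unit test function, and put $\xi=\sqrt{K\tau\,\mathcal E(\psi)}$.*

*(a) If $a_1\ge a_2$ are two of the three mobilities and $g=R_{a_1}p-R_{a_2}p$, then*

$$\int\Big(g+\frac{g^2}{p}\Big)\psi^2d\pi\le3\xi+12\xi^2.$$

*(b) If $a$ is one of the three mobilities and $0\le f\le1$, then*

$$\Big|\int\Big(R_af-\frac{f\,R_ap}{p}\Big)\psi^2d\pi\Big|\le2\sqrt K\,\xi+8\xi^2.$$

**Proof.** Since $a\le K\tau p$, we have $\int a|\nabla\psi|^2d\mu\le\xi^2$. For $\phi=R_af$, put

$$N_a(f)^2=\int a\,\psi^2|\nabla\phi|^2d\mu .$$

By Cauchy–Schwarz, every bounded $h$ satisfies

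$$\Big|\int a\,h\,\nabla\phi\cdot\nabla(\psi^2)\,d\mu\Big|\le2\|h\|_\infty\,\xi\,N_a(f).\tag{15}$$

Take $\chi=\phi\psi^2$ in (13) and use $\phi(f-\phi)\le f^2/4$. This gives

$$N_a(f)^2\le\tfrac14\int f^2\psi^2d\mu+2\xi N_a(f).$$

The integral is at most $K$ in general, and at most $1$ when $f=p$. Therefore

$$N_a(f)\le2\xi+\tfrac12\sqrt K,\qquad N_a(p)\le2\xi+\tfrac12.\tag{16}$$

(a) Let $\phi_k=R_{a_k}p$. Test the equation for $\phi_1$ with $\phi_1\psi^2$, test the equation for $\phi_2$ with $(\phi_2-2\phi_1)\psi^2$, and add. The terms without derivatives give $\psi^2$ times

$$(\phi_1-p)\phi_1+(\phi_2-p)(\phi_2-2\phi_1)=g^2+pg.$$

The gradient terms in which $\psi$ is not differentiated give $\psi^2$ times

$$(a_1-a_2)|\nabla\phi_1|^2+a_2|\nabla g|^2\ge0.$$

The two remaining terms have the form (15), with $|\phi_1|\le1$ and $|\phi_2-2\phi_1|\le2$. Hence

$$\int(g^2+pg)\psi^2d\mu\le2\xi N_{a_1}(p)+4\xi N_{a_2}(p)\le3\xi+12\xi^2.$$

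Substituting $d\mu=d\pi/p$ proves (a).

(b) Test the equation for $R_af$ with $\psi^2R_ap$, test the equation for $R_ap$ with $\psi^2R_af$, and subtract. The symmetric terms cancel. By (15),

$$\Big|\int(p\,R_af-f\,R_ap)\psi^2d\mu\Big|\le2\xi\big(N_a(f)+N_a(p)\big).$$

Now apply (16). ∎

### B.3 The Filter Estimates a Resolvent

**Lemma B.3.** *Let $s\in\{\tau,K\tau\}$ and $0\le f\le1$. With probability at least $1-2e^{-x}$,*

$$\big|\langle q^sf/p\rangle-\langle R_{sp}f\rangle\big|\le4\varepsilon+\varepsilon^2.$$

**Proof.** Solving (4) gives $q^s(r)=\frac1s\int_0^re^{-(C_r-C_t)/s}dt$. For the analysis, continue the run beyond $T$, and let $(\mathcal F_t)$ be its filtration. Put

$$X_t=\int_t^\infty f(w_r)e^{-(C_r-C_t)/s}\,\frac{dC_r}{s}\in[0,1].$$

By (14), $\mathbb E[X_t\mid\mathcal F_t]=\phi(w_t)$, where $\phi=R_{sp}f$. For $0\le u\le T$, define the martingale

$$Y_u=\mathbb E\Big[\int_0^T(X_t-\phi(w_t))dt\,\Big|\,\mathcal F_u\Big]=\int_0^u\big(\mathbb E[X_t\mid\mathcal F_u]-\phi(w_t)\big)dt .$$

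Then $Y_0=0$, and Fubini's theorem gives

$$Y_T=T\langle q^sf/p\rangle-T\langle\phi\rangle+s\,q^s(T)\phi(w_T).\tag{17}$$

For $t\le u$, the variable $X_t$ is an $\mathcal F_u$-measurable term plus $e^{-(C_u-C_t)/s}X_u$. Also $C_u-C_t\ge u-t$. So for $u\le u'\le\min(u+s,T)$,

$$|Y_{u'}-Y_u|\le\int_0^ue^{-(u-t)/s}dt+(u'-u)\le2s.$$

Since $s\le T$, we can split $[0,T]$ into at most $2T/s$ such intervals. Azuma's inequality gives $|Y_T|\le4\sqrt{sTx}$ with probability at least $1-2e^{-x}$. By (17), the error is then at most $4\sqrt{sx/T}+s/T\le4\varepsilon+\varepsilon^2$. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorems 4.1 and 4.2

Put

$$\eta_1=3\varepsilon+12\varepsilon^2,\qquad\eta_2=4\varepsilon+\varepsilon^2,\qquad\eta_3=2\sqrt K\varepsilon+8\varepsilon^2.$$

Since $\varepsilon\le1/9$, we have $\eta_1+\eta_2\le9\varepsilon$ and $\eta_2+2\eta_3\le10\sqrt K\varepsilon$.

The bounds of Lemma B.2 are concave and strictly increasing in $\mathcal E(\psi)$. At $\mathcal E(\psi)=\Lambda/T$ we have $\xi=\varepsilon$. Let $g=R_\tau p-R_{\tau p}p$. Lemma B.1 gives

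$$\langle g+g^2/p\rangle\le\eta_1,\qquad\langle R_{K\tau p}p-R_\tau p\rangle\le\eta_1,\tag{18}$$

$$\big|\langle R_af-fR_ap/p\rangle\big|\le\eta_3\qquad\text{for }a\in\{\tau p,\tau\}.\tag{19}$$

These are six applications of that lemma. Apply Lemma B.3 to the pairs $(\tau,p)$, $(K\tau,p)$ and $(\tau,f)$. The total failure probability, over all examples, is at most $12ne^{-x}=\delta$.

On the remaining event, (18) and Lemma B.3 give

$$\langle q^{K\tau}\rangle-9\varepsilon\le\langle R_\tau p\rangle\le\langle q^\tau\rangle+9\varepsilon.\tag{20}$$

Subtracting from $\langle p\rangle$ proves Theorem 4.1.

Next, by (18), Lemma B.3 and (20),

$$\langle g^2/p\rangle\le\eta_1+\langle R_{\tau p}p\rangle-\langle R_\tau p\rangle\le\langle q^\tau\rangle-\langle q^{K\tau}\rangle+18\varepsilon=\Delta(\tau)+18\varepsilon.$$

By (19) and Cauchy–Schwarz,

$$|\langle R_\tau f-R_{\tau p}f\rangle|\le|\langle fg/p\rangle|+2\eta_3\le\sqrt{\langle1/p\rangle\langle g^2/p\rangle}+2\eta_3.$$

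Replacing $\langle R_{\tau p}f\rangle$ by $\langle q^\tau f/p\rangle$ costs at most $\eta_2$. This proves Theorem 4.2. ∎

### C.2 Proof of Corollary 4.3

We have $4\sinh^2(b\ell/2)=(1-p)^2/p$. By (4),

$$\frac{(1-p)^2-(1-q)^2}{p}=(p-q)-s(2-q)\dot q.$$

Integrating gives (10), with $r=\frac sT\big(2q(T)-q(T)^2/2\big)$.

The lower bound in (11) follows from (8) and (10) with $s=\tau$. For the upper bound take $s=K\tau$. Then $\mathrm{Mis}\ge0$ and $r\le\frac32\varepsilon^2\le\varepsilon$. Finally, $(1-p)^2/p\le(K-1)b\ell$, because $1-p\le b\ell$ and $(1-p)/p\le K-1$. ∎

### C.3 Proof of Theorem 4.4

In this proof, normalize $\mu$ to mass one and write $(\cdot,\cdot)$ for its inner product. The run with weight $\theta$ has the form $\int p^\theta|\nabla\psi|^2d\mu$ on $L^2(p^\theta\mu)$. On the clock $\int p^{-\theta}dt$, it has the same form on $L^2(\mu)$. Let $P^\theta_s$ be the semigroup of this time-changed process. Then $Z_\theta$ is that process's average of $f$ over $[0,T]$.

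Put $u_0=d\nu/d\mu\in[K^{-n},K^n]$, and define

$$u_s^\theta=P_s^\theta u_0,\qquad\Phi_s^\theta=\frac1T\int_0^{T-s}P_r^\theta f\,dr,\qquad M(\theta)=\mathbb EZ_\theta=(u_0,\Phi_0^\theta).$$

The function $\Phi^\theta$ solves the backward equation with source $-f/T$ and terminal value $0$. Below, $\iint$ denotes integration against $d\mu\,ds$ over $\mathbb R^d\times[0,T]$. We omit the superscript when it is $\theta$.

*Dissipation.* We have $\frac d{ds}\int u\ln u\,d\mu=-\int p^\theta|\nabla u|^2/u\,d\mu$. The entropy starts at most $n\ln K$ and stays nonnegative. Hence

$$\iint p^\theta|\nabla u|^2/u\le n\ln K.\tag{21}$$

*Variance.* The Markov property gives $\mathbb EZ_\theta^2=\frac2T\int_0^T(u_s,f\Phi_s)ds$. Also,

$$\frac d{ds}(u_s,\Phi_s^2)=2\int p^\theta u_s|\nabla\Phi_s|^2d\mu-\frac2T(u_s,f\Phi_s).$$

Since $\Phi_0(w_0)=\mathbb E[Z_\theta\mid w_0]$, integration yields

$$2\iint p^\theta u|\nabla\Phi|^2=\mathbb E\,\mathrm{Var}(Z_\theta\mid w_0)\le v.\tag{22}$$

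*Response.* Integrating $\frac d{ds}(u_s^{\theta'},\Phi_s^\theta)$ over $[0,T]$ gives

$$M(\theta')-M(\theta)=-\iint(p^{\theta'}-p^\theta)\,\nabla u^{\theta'}\cdot\nabla\Phi^\theta.$$

The energy estimate for $u^{\theta'}-u^\theta$ gives

$$\|\nabla(u^{\theta'}-u^\theta)\|\le K\|p^{\theta'}-p^\theta\|_\infty\|\nabla u^\theta\|$$

in $L^2(d\mu\,ds)$. So $M$ is differentiable, and

$$M'(\theta)=-\iint p^\theta\ln p\ \nabla u\cdot\nabla\Phi.$$

By Cauchy–Schwarz, (21) and (22), $|M'(\theta)|\le\ln K\sqrt{n\ln K}\sqrt{v/2}$. Finally, $M(0)=\mathbb E^{\setminus i}\langle f\rangle$ and $M(1)=\mathbb EZ_1$. ∎

### C.4 Proof of Corollary 4.5

Let $h=p-\mathcal D_{i,\tau}p$, which takes values in $[-1,1]$. The difference $\mathrm{CSF}(\tau)-\mathrm{mem}(\tau)$ never exceeds $1$. So Theorem 4.1 gives

$$\int h\,d\rho\ge\mathbb E\,\mathrm{CSF}(\tau)-9\varepsilon-\delta.$$

On a run without example $i$, the operator $\mathcal D_{i,\tau}$ only shifts time by an exponential variable $\zeta$ of mean $\tau$. Hence

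$$\int h\,d\rho^{\setminus i}=\frac1T\,\mathbb E^{\setminus i}\Big[\int_0^Tp\,dt-\int_\zeta^{T+\zeta}p\,dt\Big]\le\frac\tau T.$$

The two integrals of $h$ differ by at most $2\,\mathrm{TV}(\rho,\rho^{\setminus i})$. ∎

### C.5 Metropolis Training

Let $k$ be a data-independent proposal kernel that is reversible for $\nu$. At the times of a unit-rate Poisson process, propose $w'\sim k(w,\cdot)$ and accept with probability $\min(1,e^{V(w)-V(w')})$. The Dirichlet form is $\frac12\int(\partial\psi)^2dQ$, where $\partial\psi=\psi(w')-\psi(w)$ and

$$Q(dw,dw')=\nu(dw)\,k(w,dw')\,e^{-\max(V(w),V(w'))}.$$

The corresponding measure $Q'$ for $S^{\setminus i}$ satisfies $Q\le Q'\le KQ$. So $\tau Q\le\tau Q'\le K\tau Q$ take the place of the three measures $a\,d\mu$.

Let a bar denote the average over $w$ and $w'$. Then

$$\partial(h\psi^2)=\overline{\psi^2}\,\partial h+2\,\bar h\,\bar\psi\,\partial\psi,\qquad(\bar\psi)^2\le\overline{\psi^2}.$$

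Use bounded test functions, and put $\overline{\psi^2}$ in place of $\psi^2$ in the gradient terms. Then (15), (16) and Lemma B.2 hold with the same constants. Lemmas B.1 and B.3 are unchanged. Thus Theorems 4.1 and 4.2 hold as stated. ∎

## D PROOFS FOR SECTION 5

### D.1 Proof of Proposition 5.1

Let $L=\ln K$. Let $\beta$ equal $1$ on $[-\frac12,\frac12]$, vanish outside $[-1,1]$, and be linear in between. Set

$$V(w)=L+(n-2)L\,\beta(nw).$$

Let $\ell_1=0$ for $w\le-2/n$ and $\ell_1=L$ for $w\ge2/n$. On the barrier $[-1/n,1/n]$, let $\ell_1=0$ in $A_n$ and $\ell_1=L$ in $B_n$. Interpolate linearly. Give every other example the loss $(V-\ell_1)/(n-1)\in[0,L]$. The two models share $V$, and they differ only where $|w|<2/n$.

Normalize $\pi$ to mass one, keeping $\mu=\pi/p$. Off the barrier, $\pi=(1+o(1))\nu$. By the ergodic theorem and (13), as $T\to\infty$,

$$\langle p-R_ap\rangle\to\int p\,(p-R_ap)\,d\mu=\min_\phi\int\big[(\phi-p)^2+a\,\phi'^2\big]d\mu.\tag{23}$$

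By Lemma B.3, $\mathrm{CSF}(s)$ has the limit (23) with $a=sp$.

Let $r_n=\int_{-1/n}^{1/n}dw/\pi(w)$, which tends to infinity, and take $\tau_n=\kappa r_n$. Write $y_\pm=\phi(\pm1/n)$. On the barrier, $\alpha=a/(\tau_np)$ is constant. By Cauchy–Schwarz, the least possible gradient energy there is $\alpha\kappa(y_+-y_-)^2$.

Off the barrier, $a\mu\ge\tau_n\pi$ with $\tau_n\to\infty$. Apply the Gaussian Poincaré inequality to the odd extension of $(\phi-y_\pm)\mathbf 1_{\pm w>1/n}$. It shows that a minimizer is within $o(1)$ in $L^2$ of the constant $y_\pm$ on each side. Conversely, functions that are constant on each side are admissible. So (23) tends to

$$\min_{y_\pm}\Big[\tfrac12(y_--1)^2+\tfrac K2\big(y_+-\tfrac1K\big)^2+\alpha\kappa(y_+-y_-)^2\Big]=m(\alpha\kappa).$$

For $a=\tau_np$ we have $\alpha=1$, and for $a=K\tau_np$ we have $\alpha=K$. For $a=\tau_n$, we have $\alpha=1$ in $A_n$ and $\alpha=K$ in $B_n$. ∎

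### D.2 Proof of Proposition 5.2

(a) Put $N=n-1$, $\omega=N/D$, $T=1/N$ and $\tau=D/N^2$. Let $\ell_1=1+\sin\omega w$, and let every other loss be $1+\cos w$. Limits below are taken as $N\to\infty$ and then $D\to\infty$.

In the time variable $Nt$, the drift is $\sin w-\cos(\omega w)/D-w/N$ and the noise coefficient is $\sqrt{2/N}$. By Grönwall's inequality, the run converges to the flow $\dot w=\sin w$. Consider starting points in $[0.6,0.7]$. They show that, with probability bounded below, $\sin w_t\ge\frac12$ throughout $[0,T]$.

Near a uniformly random checkpoint $t$, put $y_s=\omega w_{t+s\tau}$. Then

$$dy=\Big(\sin w-\frac{\theta\cos y}{D}-\frac wN\Big)ds+\sqrt{2/D}\,dB_s,$$

where $\theta=1$ if example 1 is kept and $\theta=0$ if it is deleted. In both cases $y_s-y_0-s\sin w_t\to0$ in probability, uniformly for bounded $s$. So deleting the example and keeping it give the same expected confidence in the limit. Keeping it changes $\mathbb E\langle p\rangle$ by at most $\tau/T$, as in Appendix C.4. Hence $\mathbb E\,\mathrm{mem}_1(\tau)\to0$.

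Now let $I=[t,t+13\tau]$. By (4), $\tau|\dot q|\le K|p-q|$. Therefore

$$\int_I|p-q(t)|\le(1+13K)\int_I|p-q|.$$

When $\sin w_t\ge\frac12$, the limiting phase $y$ crosses a full period during $I$, at a constant speed of at most $1$. The left side is then at least an absolute constant times $\tau$, whatever the value of $q(t)$. Averaging over $t$ gives $\liminf\mathbb E\langle|p-q|\rangle>0$. By (6) and Jensen's inequality, $\liminf\mathbb E\,\mathrm{CSF}_1(\tau)>0$. Fixing a large $D$ proves (a).

(b) Let all $n$ losses equal $1+\cos w$, and take $T=1/n$ and $f=p$. In the time variable $nt$, compare the run with the flow $\dot w=\sin w$ started at $w_0$. Grönwall's inequality bounds the expected squared uniform distance by $O(1/n)$, uniformly in $\theta$.

Each $Z_\theta$ is a Lipschitz function of the path, so $v=O(1/n)$. Also $\mathrm{mem}_1^{\mathrm F}(p)\to0$, since all weights $\theta$ give the same limiting flow.

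For almost every $w_0$, $p$ increases strictly along this flow. The limit of $Z_1$ is the harmonic mean of $p$ over an initial segment, which is strictly below the limit of $\langle p\rangle$. Thus $\mathbb E[\langle p\rangle-Z_1]$ tends to a positive constant. ∎
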